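\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPtwo}{\mathcal{P}_2(\R^d)}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\Hb}{\((\boldsymbol{H_{b,\sigma}})\)}
\newcommand{\Hf}{\((\boldsymbol{H_{f,\beta}})\)}
\newcommand{\Hl}{\((\boldsymbol{H_{lsc}})\)}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem*{Assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
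\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{A Short Proof of Time Invariance in Discounted\\ Optimal Control of McKean-Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Rud\`a's time invariance theorem: in a discounted McKean-Vlasov control problem with open-loop controls and autonomous Lipschitz dynamics, the value does not depend on the initial time, and the controls may ignore the past of the Brownian motion. We assume that the running gain is lower semicontinuous in the state and in the law, and that it is either bounded or of quadratic growth with a large enough discount rate. These hypotheses are weaker than the original ones. The proof stores the Brownian past in the uniform random variable that produces the initial condition, at the price of an arbitrarily small change of that condition. The law invariance of the value follows from the same argument. An example shows that upper semicontinuity of the gain is not sufficient.
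\end{abstract}

\section{Introduction}
This paper is concerned with the dependence on the initial time of a mean-field control problem with infinite horizon. The state follows the McKean-Vlasov equation
\[
dX_s=b(X_s,\Prob_{X_s},\alpha_s)\,ds+\sigma(X_s,\Prob_{X_s},\alpha_s)\,dB_s,\quad s\ge t,\qquad X_t=\xi,
\]
and \(V(t,\xi)\) is the supremum over the controls \(\alpha\) of the discounted gain
\[
J(t,\xi,\alpha)=\E\bigg[\int_t^{+\infty}e^{-\beta(s-t)}f(X_s,\Prob_{X_s},\alpha_s)\,ds\bigg].
\]
The initial condition is a function of a uniform random variable \(U\), independent of the Brownian motion \(B\). A control observes \(U\) and the path of \(B\) from time \(0\). Since the data are autonomous, one expects that \(V(t,\xi)=V(0,\xi)\). However, an agent who starts at \(t>0\) can use the path of \(B\) on \([0,t]\) to randomize, and this may be profitable because the gain is not linear in the law of the state.

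The equality was established by Rud\`a \cite[Theorems 3.6 and 3.13]{Ruda} for Lipschitz \(b,\sigma\) and locally H\"older \(f\), under suitable growth conditions, in the form
\begin{equation}\label{Main}
V(t,\xi)=V_t(t,\xi)=V(0,\xi),
\end{equation}
where \(V_t\) is the value over the controls that observe only \(U\) and the increments of \(B\) after \(t\). This \emph{time invariance property} is the central result of \cite{Ruda}. It leads there to an elliptic Hamilton-Jacobi-Bellman equation, which we do not discuss, and it is used for ergodic control in \cite{FuhrmanRuda}. The only proof we know is the original one. It disintegrates the dynamics into a continuum of interacting SDEs indexed by the Brownian past, and solves this system by a fixed point argument on flows of measures. It then reproduces the past on a short interval by scaling, and concludes through the right continuity of \(J\) in the initial time, uniformly in the control.

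A related question is \emph{law invariance}: at a fixed initial time, the value depends on \(\xi\) only through \(\Prob_\xi\). In finite horizon it is proved in \cite[Theorem 3.6]{Cosso} and \cite[Theorem 3.1]{DeCrescenzo} by approximately transporting controls from one initial condition to another, for gains that are continuous uniformly in the action. These arguments are the closest to ours. We also mention \cite{Djete} on the equivalence of strong and weak formulations. We use none of these results.

\textbf{Our contribution:} We show that \eqref{Main} reduces to a static fact about the information \(\FF_t\) available at time \(t\). Like \(\FF_0\), this \(\sigma\)-algebra is generated by a single uniform random variable \(Z\). Hence, if \(\xi=g(U)\), the problem started from \(g(Z)\) at time \(t\) is an exact copy of the problem started from \(\xi\) at time \(0\). Moreover, one can choose such generators \(Z_n\) with \(g(Z_n)\to\xi\). By Fatou's lemma,
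\[
V(t,\xi)\le\liminf_{n\to\infty}V(t,g(Z_n))=V(0,\xi),
\]
and this is the difficult inequality in \eqref{Main}. No auxiliary system of SDEs, Brownian scaling or regularity in time is involved. Nor do we need any modulus of continuity for \(J\), which is why lower semicontinuity of \(f\) suffices. Law invariance, a separate theorem in \cite{Ruda}, takes three more lines.

The tools are classical. The choice of \(Z_n\) adapts a lemma on measure-preserving maps from the theory of the Lions derivative, see \cite[Lemma 6.4]{Cardaliaguet} and \cite[Lemma 5.23]{CarmonaDelarue}, and we claim no novelty for its use in law invariance. The possibility of randomizing through \(U\) is mentioned, without proof, in \cite[Remark 3.12]{Ruda}. What we add is to match the whole information at two \emph{different} times, so that the values agree exactly along a sequence of initial conditions.

Section \ref{SecSetting} describes the control problem. Section \ref{SecTime} contains the proof of \eqref{Main}, together with a counterexample for an upper semicontinuous gain. In Section \ref{SecLaw} we deduce law invariance and treat the case where the controls have no access to \(U\).

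\section{Controlled McKean-Vlasov SDEs}\label{SecSetting}
\subsection{Notation and probabilistic setting}
We write \(\PPtwo\) for the set of probability measures on \(\R^d\) with \(\|\mu\|_2^2:=\int|x|^2\mu(dx)<\infty\), and \(W_2\) for its Wasserstein distance. If \(\Prob_\xi\) denotes the law of \(\xi\), then \(W_2(\Prob_\xi,\Prob_\eta)\le\|\xi-\eta\|_{L^2}\). Matrices carry the Frobenius norm, and \(\lambda\) is the Lebesgue measure on \([0,1]\).

A complete probability space \((\Omega,\FF,\Prob)\) supports an \(m\)-dimensional Brownian motion \(B\) and an independent random variable \(U\) with law \(\lambda\). Put \(\GG=\sigma(U)\), let \(\F^B=(\FF^B_t)_{t\ge0}\) be the completed filtration of \(B\), and define \(\F=(\FF_t)_{t\ge0}\) by \(\FF_t=\GG\vee\FF^B_t\). For a \(\sigma\)-algebra \(\mathcal H\), we abbreviate \(L^2(\Omega,\mathcal H,\Prob;\R^d)\) to \(L^2(\mathcal H)\). A random variable \(Z\) \emph{generates} \(\mathcal H\) if \(\sigma(Z)=\mathcal H\) up to null sets.

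The action space \(A\) is Polish, and \(\Adm\) is the set of \(\F\)-predictable \(A\)-valued processes.

\subsection{The state equation}
\begin{Assumptions}[\(\boldsymbol{H_{b,\sigma}}\)]
The map \((b,\sigma):\R^d\times\PPtwo\times A\to\R^d\times\R^{d\times m}\) is Borel and, for some constants \(L,M\) and all values of the arguments,
\begin{align*}
|b(x,\mu,a)-b(x',\mu',a)|+|\sigma(x,\mu,a)-\sigma(x',\mu',a)|&\le L\big(|x-x'|+W_2(\mu,\mu')\big),\\
|b(x,\mu,a)|+|\sigma(x,\mu,a)|&\le M\big(1+|x|+\|\mu\|_2\big).
\end{align*}
\end{Assumptions}
For \(t\ge0\), \(\xi\in L^2(\FF_t)\) and \(\alpha\in\Adm\), the equation
\begin{equation}\label{State}
dX_s=b(X_s,\Prob_{X_s},\alpha_s)\,ds+\sigma(X_s,\Prob_{X_s},\alpha_s)\,dB_s,\quad s\ge t,\qquad X_t=\xi,
\end{equation}
has a unique continuous \(\F\)-adapted solution \(X^{t,\xi,\alpha}\) whose supremum over each bounded interval is square integrable \cite[Theorem 4.21]{CarmonaDelarue}. It satisfies the usual bounds
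\begin{align}
1+\E|X^{t,\xi,\alpha}_s|^2&\le e^{(6M^2+1)(s-t)}\big(1+\E|\xi|^2\big),\label{Moment}\\
\E|X^{t,\xi,\alpha}_s-X^{t,\eta,\alpha}_s|^2&\le e^{(4L^2+1)(s-t)}\,\E|\xi-\eta|^2.\label{Stability}
\end{align}
Indeed, set \(X=X^{t,\xi,\alpha}\) and \(\Delta=X-X^{t,\eta,\alpha}\). It\^o's formula and the inequality \(2\langle x,y\rangle+|z|^2\le|x|^2+(|y|+|z|)^2\) give, for almost every \(s\),
\[
\tfrac{d}{ds}\E|X_s|^2\le\E|X_s|^2+3M^2\big(1+2\E|X_s|^2\big),\qquad
\tfrac{d}{ds}\E|\Delta_s|^2\le(1+4L^2)\,\E|\Delta_s|^2,
\]
and Gronwall's lemma applies.

\subsection{Gain functional and value function}
\begin{Assumptions}[\(\boldsymbol{H_{f,\beta}}\)]
The function \(f:\R^d\times\PPtwo\times A\to\R\) is Borel and \(|f(x,\mu,a)|\le\rho(x,\mu)\), where, for some constant \(K\), either
\begin{enumerate}
\item[(i)] \(\rho(x,\mu)=K(1+|x|^2+\|\mu\|_2^2)\) and \(\beta>\kappa:=6M^2+1\), or
\item[(ii)] \(\rho(x,\mu)=K\) and \(\beta>\kappa:=0\).
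\end{enumerate}
\end{Assumptions}
In both cases, \eqref{Moment} shows that \(X=X^{t,\xi,\alpha}\) satisfies
\begin{equation}\label{Domination}
\E|f(X_s,\Prob_{X_s},\alpha_s)|\le2K\big(1+\E|\xi|^2\big)e^{\kappa(s-t)}.
\end{equation}
Therefore the quantities
\[
J(t,\xi,\alpha):=\int_t^{+\infty}e^{-\beta(s-t)}\,\E[f(X_s,\Prob_{X_s},\alpha_s)]\,ds,\qquad
V(t,\xi):=\sup_{\alpha\in\Adm}J(t,\xi,\alpha)
\]
are finite. The only regularity we ask of the gain is the following.
\begin{Assumptions}[\(\boldsymbol{H_{lsc}}\)]
For each \(a\in A\), the function \(f(\cdot,\cdot,a)\) is lower semicontinuous on \(\R^d\times\PPtwo\).
\end{Assumptions}

\begin{Remark}
The hypotheses of \cite[Theorems 3.6, 3.13 and 4.3]{Ruda} imply ours. There \(A\) is compact, the data are continuous in \(a\), case (i) requires \(\beta>18M^2+2\), and \(f\) is locally H\"older in \((x,\mu)\) uniformly in \(a\). \qed
\end{Remark}

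\section{The Time Invariance Property}\label{SecTime}
\subsection{A preliminary identity}
Let \(t\ge0\) and let \(Z\) be an \(\FF_t\)-measurable random variable with law \(\lambda\). We denote by \(\Adm_t(Z)\) the set of \(\alpha\in\Adm\) whose restriction to \((t,+\infty)\) is predictable for the completion of the filtration
\[
\sigma(Z,\ B_r-B_t:\ t\le r\le s),\qquad s\ge t.
\]
Only this restriction affects \(J(t,\xi,\alpha)\). The choice \(Z=U\) gives the controls that ignore the Brownian past, whose value is
\[
V_t(t,\xi):=\sup_{\alpha\in\Adm_t(U)}J(t,\xi,\alpha).
\]
At the other extreme, \(\Adm_t(Z)=\Adm\) whenever \(Z\) generates \(\FF_t\).

The next statement is the familiar fact that a control problem does not depend on the realization of its noise. For \(Z=U\) it is \cite[Proposition 3.1]{Ruda}.

\begin{Proposition}\label{Copy}
Assume \Hb{} and \Hf. For \(t\) and \(Z\) as above, and every square-integrable Borel function \(g:[0,1]\to\R^d\),
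\begin{equation}\label{CopyEq}
\sup_{\alpha\in\Adm_t(Z)}J(t,g(Z),\alpha)=V(0,g(U)).
\end{equation}
\end{Proposition}
\begin{proof}
Equip \(\hat\Omega=[0,1]\times\Cont([0,+\infty);\R^m)\) with the completed product of \(\lambda\) and the Wiener measure, and call \((\hat U,\hat B)\) the coordinates. Consider on \(\hat\Omega\) the control problem with \((\hat U,\hat B)\) in place of \((U,B)\), started from \(g(\hat U)\) at time \(0\). Let \(\hat J(\hat\alpha)\) be the gain of a control \(\hat\alpha\). Since \(Z\) is independent of the increments of \(B\) after \(t\), the map
\[
\Phi:=\big(Z,(B_{t+s}-B_t)_{s\ge0}\big):\Omega\to\hat\Omega
\]
is measure preserving.

Up to indistinguishability, the controls in \(\Adm_t(Z)\) are exactly those with \(\alpha_{t+s}=\hat\alpha_s\circ\Phi\), \(s>0\), for some control \(\hat\alpha\) on \(\hat\Omega\). To see this we may use the uncompleted filtrations, because a process that is predictable for a completed filtration is indistinguishable from one that is predictable for the original filtration \cite[Theorem 4.37]{HeWangYan}. The sets \((r,+\infty)\times E\), with \(E\) known at time \(r\), generate the predictable \(\sigma\)-algebras. Those on \((t,+\infty)\times\Omega\) are precisely the inverse images of those on \((0,+\infty)\times\hat\Omega\) under \((t+s,\omega)\mapsto(s,\Phi(\omega))\). The claim is then Doob's factorization lemma.

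Let \(\hat X\) be the state process of \(\hat\alpha\). Composition with \(\Phi\) preserves laws. It also turns It\^o integrals against \(\hat B\) into It\^o integrals against \(B_{t+\cdot}-B_t\): this is clear for elementary integrands and extends by the It\^o isometry. As the coefficients are autonomous, \(X_{t+s}:=\hat X_s\circ\Phi\) solves \eqref{State} with data \((t,g(Z),\alpha)\). By uniqueness, \(J(t,g(Z),\alpha)=\hat J(\hat\alpha)\).

The left-hand side of \eqref{CopyEq} thus equals \(\sup\hat J\), whatever the pair \((t,Z)\). For the pair \((0,U)\) it is \(V(0,g(U))\).
\end{proof}

\subsection{A counterexample with an upper semicontinuous gain}
Proposition \ref{Copy} needs no regularity of \(f\), whereas time invariance does. The following example is not used in the proofs. Like the finite horizon Example 3.3 of \cite{Ruda}, it rewards a law that can be reached only by tossing a coin at the initial time. To the best of our recollection, a similar reward appears in the journal version of \cite{Cosso} in connection with law invariance.

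\begin{Example}
Take \(d=3\), \(m=1\), \(A=[-1,1]\), \(b(x,\mu,a)=(0,1,a)\), \(\sigma=0\), \(\beta>0\) and \(\xi=(U,0,0)\). Let \(f(x,\mu,a)=\mathbf 1_\Gamma(\mu)\), where
\[
\Gamma=\{\nu_r:r\ge0\},\qquad\nu_r=\lambda\otimes\delta_r\otimes\tfrac12(\delta_r+\delta_{-r}).
\]
Then \Hb{} and \Hf{} hold, and \(f\) is upper semicontinuous because \(\Gamma\) is closed.

If \(t>0\), the control equal to \(\operatorname{sign}(B_t)\) after \(t\) gives \(\Prob_{X_s}=\nu_{s-t}\) for all \(s\ge t\). Hence \(V(t,\xi)=1/\beta\).

Now start at time \(0\), and suppose that some \(\alpha\in\Adm\) gives \(\Prob_{X_s}\in\Gamma\) for some \(s>0\). The second coordinate forces \(\Prob_{X_s}=\nu_s\), so \(\theta:=s^{-1}\int_0^s\alpha_r\,dr\) is a symmetric sign independent of \(U\). Since \(|\alpha|\le1\), almost surely \(\alpha_r=\theta\) for almost every \(r\le s\). Thus \((\theta,U)\) is \(\FF_\varepsilon\)-measurable for every \(\varepsilon>0\). It is therefore independent of the increments of \(B\) after each \(\varepsilon>0\), and so of \(B\). This yields \(\theta=\E[\theta\,|\,U,B]=\E[\theta\,|\,U]=0\), a contradiction. Hence \(V(0,\xi)=0\). \qed
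\end{Example}

\subsection{Time invariance for a lower semicontinuous gain}
We come to the main result.
\begin{Theorem}[Time invariance property]\label{TimeInvariance}
Assume \Hb, \Hf{} and \Hl. Then, for all \(t\ge0\) and \(\xi\in L^2(\GG)\),
\[
V(t,\xi)=V_t(t,\xi)=V(0,\xi).
\]
\end{Theorem}

\subsubsection{Encoding the Brownian past}
We use the isomorphism theorem for measures \cite[Theorem 17.41]{Kechris}: if \(\pi\) is an atomless probability measure on a Borel subset \(S\) of a Polish space, there is a Borel bijection \(S\to[0,1]\), with Borel inverse, that sends \(\pi\) to \(\lambda\). Consequently, two such sets carrying atomless measures of the same finite positive mass are isomorphic.

\begin{Lemma}\label{Encoding}
Let \(t\ge0\) and \(\xi\in L^2(\FF_t)\), and let \(g:[0,1]\to\R^d\) be a Borel function such that \(\Prob_{g(U)}=\Prob_\xi\). For every \(\varepsilon>0\) there is a random variable \(Z\) with law \(\lambda\) that generates \(\FF_t\) and satisfies \(|g(Z)-\xi|\le\varepsilon\) almost surely.
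\end{Lemma}
\begin{proof}
The random variable \(Y=(U,(B_r)_{r\le t})\) takes values in a Polish space and generates \(\FF_t\), so \(\xi=h(Y)\) almost surely for some Borel \(h\). Its law \(\pi\) is atomless, because the law of \(U\) is.

Partition \(\R^d\) into countably many Borel sets \(Q_k\) of diameter at most \(\varepsilon\). By hypothesis,
\[
\pi(h^{-1}(Q_k))=\lambda(g^{-1}(Q_k)).
\]
Whenever this number is positive, choose a measure-preserving Borel isomorphism from \(h^{-1}(Q_k)\) onto \(g^{-1}(Q_k)\). Together these maps form a Borel isomorphism \(\tau\) between two sets of full measure, which sends \(\pi\) to \(\lambda\). Then \(Z:=\tau(Y)\) has law \(\lambda\), and it generates \(\FF_t\) because \(Y=\tau^{-1}(Z)\) almost surely. Finally, \(g(Z)\) and \(\xi\) almost surely lie in the same set \(Q_k\).
\end{proof}

\begin{Remark}
For \(\xi=U\) and \(g(u)=u\), one may picture \(Z\) as follows. Its first \(n\) binary digits are those of \(U\). Its later digits store both the remaining digits of \(U\) and the path of \(B\) on \([0,t]\). \qed
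\end{Remark}

\subsubsection{Proof of the theorem}
\begin{Lemma}\label{Lsc}
Assume \Hb, \Hf{} and \Hl. For every \(t\ge0\), the function \(V(t,\cdot)\) is lower semicontinuous on \(L^2(\FF_t)\).
\end{Lemma}
\begin{proof}
A supremum of lower semicontinuous functions is lower semicontinuous, so it is enough to consider \(J(t,\cdot,\alpha)\) for a fixed \(\alpha\). Let \(\xi_n\to\xi\) in \(L^2(\FF_t)\), and write \(X^n=X^{t,\xi_n,\alpha}\) and \(X=X^{t,\xi,\alpha}\). For each \(s\ge t\) we claim that
\begin{equation}\label{Fatou}
\E[f(X_s,\Prob_{X_s},\alpha_s)]\le\liminf_{n\to\infty}\E[f(X^n_s,\Prob_{X^n_s},\alpha_s)].
\end{equation}
By \eqref{Stability}, \(X^n_s\to X_s\) in \(L^2\). Hence \(\Prob_{X^n_s}\to\Prob_{X_s}\) in \(W_2\) and \(\E[\rho(X^n_s,\Prob_{X^n_s})]\to\E[\rho(X_s,\Prob_{X_s})]\). Pass to a subsequence that attains the lower limit and along which \(X^n_s\to X_s\) almost surely. Then \eqref{Fatou} follows from \Hl{} and Fatou's lemma applied to \(f+\rho\ge0\).

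Now multiply \eqref{Fatou} by \(e^{-\beta(s-t)}\) and integrate in \(s\). By \eqref{Domination} and \(\beta>\kappa\), Fatou's lemma applies again and gives \(J(t,\xi,\alpha)\le\liminf_nJ(t,\xi_n,\alpha)\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{TimeInvariance}]
Let \(\xi\in L^2(\FF_t)\) and \(g(U)\) have the same law. Lemma \ref{Encoding} provides generators \(Z_n\) of \(\FF_t\) with law \(\lambda\) and \(|g(Z_n)-\xi|\le1/n\). Since \(\Adm_t(Z_n)=\Adm\), Lemma \ref{Lsc} and Proposition \ref{Copy} give
\begin{equation}\label{Key}
V(t,\xi)\le\liminf_{n\to\infty}V(t,g(Z_n))=V(0,g(U)).
\end{equation}
If \(\xi\in L^2(\GG)\), we can choose \(g\) with \(\xi=g(U)\). Proposition \ref{Copy} with \(Z=U\), the inclusion \(\Adm_t(U)\subseteq\Adm\) and \eqref{Key} then yield
\[
V(0,\xi)=V_t(t,\xi)\le V(t,\xi)\le V(0,\xi).\qedhere
\]
\end{proof}

\section{Law Invariance Property and Brownian Controls}\label{SecLaw}
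Inequality \eqref{Key} also shows that the value is a function on the Wasserstein space.

\begin{Theorem}[Law invariance property]\label{LawInvariance}
Assume \Hb, \Hf{} and \Hl. There is a function \(v:\PPtwo\to\R\) such that \(V(t,\xi)=v(\Prob_\xi)\) for all \(t\ge0\) and \(\xi\in L^2(\FF_t)\).
\end{Theorem}
\begin{proof}
Let \(\xi\in L^2(\FF_t)\) and \(\eta\in L^2(\FF_r)\) have the same law. By the isomorphism theorem, \(\FF_r\) has a generator \(Z\) with law \(\lambda\), and we can write \(\eta=g(Z)\). Then \(V(t,\xi)\le V(0,g(U))=V(r,\eta)\) by \eqref{Key} and Proposition \ref{Copy}. Equality follows by symmetry.
\end{proof}

As observed in \cite[Remark 3.12]{Ruda}, the original proof also applies when the initial condition is deterministic and \(\GG\) is trivial. We recover this case too. Let \(V^B(t,\xi)\) be the supremum of \(J(t,\xi,\alpha)\) over the \(\F^B\)-predictable controls. For \(\xi\in L^2(\FF^B_t)\) this quantity does not involve \(U\), which can always be added by enlarging the probability space.

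\begin{Corollary}
Assume \Hb, \Hf{} and \Hl. Then \(V^B(t,\xi)=v(\Prob_\xi)\) for all \(t\ge0\) and \(\xi\in L^2(\FF^B_t)\). In particular, \(V^B(t,x)=V^B(0,x)\) for every \(x\in\R^d\).
\end{Corollary}
\begin{proof}
If \(t>0\), the law of \((B_r)_{r\le t}\) is atomless, so \(\FF^B_t\) has a generator \(Z\) with law \(\lambda\). Write \(\xi=g(Z)\). After time \(t\), the controls in \(\Adm_t(Z)\) are the \(\F^B\)-predictable ones, and Proposition \ref{Copy} gives \(V^B(t,\xi)=V(0,g(U))=v(\Prob_\xi)\).

If \(t=0\), then \(\xi\) is a constant \(x\), and \(V^B(0,x)\le V(0,x)=v(\delta_x)\). For the converse, use a fixed action on \([0,\varepsilon]\), where \(0<\varepsilon\le1\), and let \(X_\varepsilon\in L^2(\FF^B_\varepsilon)\) be the resulting state. Optimizing after time \(\varepsilon\), and using \eqref{Domination}, the first part and Theorem \ref{LawInvariance}, we find
\[
V^B(0,x)\ge-C\varepsilon+e^{-\beta\varepsilon}V^B(\varepsilon,X_\varepsilon)=-C\varepsilon+e^{-\beta\varepsilon}V(1,X_\varepsilon),
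\]
with \(C=2K(1+|x|^2)\). As \(\varepsilon\to0\) we have \(X_\varepsilon\to x\) in \(L^2\), so Lemma \ref{Lsc} gives \(V^B(0,x)\ge V(1,x)=v(\delta_x)\).
\end{proof}

\end{document}
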